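# Existence of assume-guarantee contracts without shared memory in games with full information

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of components may be able to meet a specification against a hostile environment, and yet be unable to divide it into separately realizable specifications without auxiliary variables. This work studies when such variables are needed, in finite turn-based games with full information and Muller objectives. A contract restricts the edges of the game, and gives each component a Boolean combination of recurrence formulae over edges.

Call two rejected sets of colors a *fork* if their union is accepted. By a theorem of Zielonka, positional strategies suffice exactly when there is no fork. We prove the corresponding theorem for contracts. For a condition that rejects the empty set, with uncolored edges allowed, every game that the team wins has a contract if and only if no fork contains a fork in each of its two sides.

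Sufficiency holds for every Muller condition and any number of components. The contracts are not circular, and for a fixed condition they can be computed in polynomial time. They exist for the conjunction of a GR(1) formula with a parity condition, but can fail to exist for two GR(1) formulae or for two parity conditions. When the objective is part of the input, deciding whether an explicitly given game has a contract is NEXPTIME-complete, already for two components.

## 1 Introduction

Modular design replaces one specification by several, one for each component. The components can then be built by different people or tools, and any implementations of the parts can be assembled into an implementation of the whole. Such a collection of specifications is called a contract.

Under full information there is a direct way to obtain a contract. Synthesize a centralized controller, add its memory to the system as an auxiliary variable, and require each component to do what the controller would do. This contract contains an implementation, and all components must agree on the state of that implementation at all times.

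It is preferable to write the contract using only the variables of the original problem. Each component may still keep private memory, but no other component relies on its contents. We ask for which objectives this is always possible, and how hard it is to decide whether it is possible in a given game.

## 2 Contracts in modular design

Assume-guarantee reasoning about liveness has to avoid circular dependencies [1, 18]. Filippidis and Murray [10] studied how to construct contracts in the GR(1) fragment [17], for cooperating players with recurrence goals. They gave games in which GR(1) assumptions over nodes, of the form that they consider, do not suffice, and observed that predicates over edges help in the case of a single goal. For several goals, their solution announces the current goal through an auxiliary variable, and they argued that coordination of goals is unavoidable. Filippidis [9] studied further the nonexistence of memoryless GR(1) contracts. These negative results concern one fragment. They do not say whether shared memory remains necessary when arbitrary fairness formulae are allowed.

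Environment assumptions that make a specification realizable are computed in [7], and permissive ones in [2]. Anand, Nayak and Schmuck [3] construct contracts for two players with parity objectives, from templates that mark edges as unsafe, co-live or conditionally live. Their method is complete when the two players control the entire game. Nayak and Schmuck [15] study related profiles of specifications for secure equilibria.

Against an adversary, the algorithm of [4] for composing strategy templates is incomplete for conjunctions of parity objectives. We show that for contracts the difficulty is inherent. With a hostile third player, no template language made of unsafe edges and Boolean combinations of recurrence formulae is complete for two parity objectives.

## 3 Games

Muller games can be won with finite memory [6, 13]. Zielonka [19], building on McNaughton [14], proved that a Muller condition admits positional winning strategies in all partially colored games exactly when its rejected sets are closed under union. Dziembowski, Jurdziński and Walukiewicz [8] determined the memory needed for every Muller condition. These theorems concern a single controller. Our question is whether that memory has to be shared when the controller is divided.

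Our strategies hold a hypothesis until an observation refutes it. This is Gold's identification by enumeration [11]. Avni et al. [5] use randomized guessing and revision to coordinate policies under a stochastic scheduler, on graphs without an adversary. Our hardness proof starts from dependency quantified Boolean formulae [16], which Graf, Lin and Majumdar [12] have used for a different problem, about multi-objective stochastic games.

## 4 Proposed approach

A contract must blame each losing behavior on some component, and each component must be able to avoid blame on its own. Without auxiliary variables, blame for a liveness failure depends only on the set of edges that recur.

A component that follows a positional strategy can be monitored, because any departure is visible as a wrong edge. So components can agree in the limit on one of several positional strategies, by each one imitating its predecessors in a fixed order. A strategy that alternates between two edges is different. An observer cannot tell whether a missing move is late, or will never come. If the team must choose between two such strategies, each component can end up waiting for the other. Section 6 turns this into a counterexample.

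Sections 7 and 8 show that a contract exists when no such choice arises. The parts of a winning strategy that are not positional then fit into a single decreasing chain of subgraphs. The components agree level by level on whether to stay in the next subgraph, and finally on a positional strategy. Together, the two directions give the characterization in Theorem 2. Section 9 uses the counterexample technique to determine the complexity of the existence problem.

## 5 Preliminaries

### 5.1 Turn-based games

A *game graph* is a finite directed multigraph $(V,E)$ with an initial node, in which every node has an outgoing edge. The nodes are partitioned into sets $V_0,V_1,\dots,V_n$. Player $i$ chooses the next edge at the nodes in $V_i$, and $E_i$ denotes the set of edges that leave $V_i$. Player 0 is the *environment*. Players $1,\dots,n$ are the *components*, and together form the *team*. A fixed cyclic order of turns, as in [10], can be obtained by inserting nodes with one outgoing edge.

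A *play* is an infinite path, from the initial node unless stated otherwise. A *strategy* for a set of players chooses their next edge as a function of the entire history. A play that follows a strategy $\sigma$ is a $\sigma$-play. A strategy is *positional* if its choice $\sigma(v)$ depends only on the current node $v$.

A *loop* is the set of edges of a nonempty closed walk. The edges that recur in a play form a loop, called the *limit* of the play. The maximal loops of a graph are the edge sets of its strongly connected components (SCCs) that have an edge.

### 5.2 Objectives

For $P\subseteq E$, the *recurrence formula* $\Box\Diamond P$ says that the limit intersects $P$. Its dual $\Diamond\Box P$ says that the limit is contained in $P$. Boolean combinations of recurrence formulae express exactly the properties of the limit, so we also evaluate them on loops. A *GR(1) formula* has the form
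$$\bigwedge_k \Box\Diamond P_k\;\rightarrow\;\bigwedge_r\Box\Diamond G_r .$$

Let $C$ be a finite set of colors. A *Muller condition* is a family $\mathcal F\subseteq 2^C$. Its members are *accepted*, and all other sets of colors are *rejected*. A *game with condition* $\mathcal F$ is a game graph with a coloring $\gamma:E\to 2^C$. Edges may be uncolored. Write $\gamma(S)=\bigcup_{e\in S}\gamma(e)$, and call a loop $S$ accepted if $\gamma(S)\in\mathcal F$. The *objective* $\varphi$ says that the limit is accepted. Any Boolean combination of recurrence formulae is such an objective, with its predicates as colors.

The team *wins* from a node if it has a strategy all of whose plays from that node satisfy $\varphi$. These nodes form the *winning set* $W$. The team wins the game if the initial node is in $W$. We use the following classical result.

**Fact** ([6, 13], see also [19]). The team has a finite-memory strategy that wins from every node in $W$. For fixed $\mathcal F$, the set $W$ and such a strategy can be computed in polynomial time. In general, the time is at most exponential in a polynomial of $|E|+|C|$.

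### 5.3 Contracts

**Definition 1 (Contract).** A *contract* is a tuple $(R,\Phi_1,\dots,\Phi_n)$, where $R\subseteq E$ and each $\Phi_i$ is a Boolean combination of recurrence formulae over $E$, with the following properties.

1. *Safety.* At every node reachable from the initial node through $R$, the set $R$ contains an outgoing edge. If the node is in $V_0$, then $R$ contains all its outgoing edges.
2. *Realizability.* In the graph restricted to $R$, each component $i$ has a strategy all of whose plays satisfy $\Phi_i$.
3. *Soundness.* Every play in $R$ that satisfies $\Phi_1\wedge\dots\wedge\Phi_n$ satisfies $\varphi$.

The contract is *lossless* if every play that stays in $W$ and satisfies $\varphi$ lies in $R$ and satisfies every $\Phi_i$.

Thus component $i$ assumes that the others respect $R$, and guarantees $R$ and $\Phi_i$. Liveness assumptions are part of $\Phi_i$. They may be circular, as long as the contract is sound. Predicates over nodes are a special case of predicates over edges. Implementations may use unbounded private memory, but the formulae mention no auxiliary variables. If a contract exists, then the team wins the game.

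### 5.4 Forks

**Definition 2 (Thin condition).** A *fork* is a pair $(X,Y)$ of rejected sets such that $X\cup Y$ is accepted. A set $L$ *contains* this fork if $X\cup Y\subseteq L$. A rejected set is *deep* if it contains a fork, and *shallow* otherwise. A Muller condition is *thin* if no two deep sets form a fork.

Equivalently, a condition is thin if its deep sets are closed under union.

## 6 Nonexistence of contracts

### 6.1 Signal games

A *signal game* has two components and a set of signals $\Sigma=\Sigma_0\cup\Sigma_1\cup\Sigma_2$, where player $j$ owns $\Sigma_j$. Its graph is a ring with one node for each signal, controlled by the owner of that signal. Each node has a *pass* edge to the next node, and a self-loop. Taking the self-loop *emits* the signal.

There are two kinds of loops. A *stall* consists of one self-loop. For $M\subseteq\Sigma$, the loop $\mathrm{Ring}(M)$ consists of all pass edges and the self-loops of the signals in $M$.

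**Proposition 1.**

ASSUME: A signal game rejects every stall at a node of a component, and has a contract $(R,\Phi_1,\Phi_2)$.

PROVE: All pass edges are in $R$, and there is a family $\mathcal M$ of subsets of $\Sigma$ such that:

- (a) Some member of $\mathcal M$ contains $\Sigma_0$.
- (b) For $M\in\mathcal M$ and $N\subseteq M\cap\Sigma_0$, there is $M'\in\mathcal M$ such that $M'\subseteq M$, $M'\cap\Sigma_0=N$, and $\mathrm{Ring}(M')$ is accepted.
- (c) If $M\in\mathcal M$ contains no signal of component $j$, then $\mathrm{Ring}(M\cap\Sigma_0)$ satisfies $\Phi_j$.

*Proof.* Let $\sigma_j$ realize $\Phi_j$. All plays below are in $R$.

⟨1⟩1. All pass edges are in $R$, and for each $j$, every node is reached by a $\sigma_j$-play.

Consider the play in which the components follow $\sigma_1,\sigma_2$ and the environment always passes. By soundness its limit is accepted, so it is not a stall. Hence this play goes around the ring.

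⟨1⟩2. No $\sigma_j$-play stalls at a node of component $j$.

Such a stall would satisfy $\Phi_j$. By ⟨1⟩1, some $\sigma_{3-j}$-play reaches the same node, and it can be continued by stalling there. So the stall would also satisfy $\Phi_{3-j}$, contrary to soundness.

⟨1⟩3. Definition of $\mathcal M$, and proof of (a).

Let $\Sigma'$ be the set of signals whose self-loops are in $R$. By ⟨1⟩1 and the safety clause, $\Sigma_0\subseteq\Sigma'$. Call $M\subseteq\Sigma'$ *$j$-closed* if some finite prefix $p$ of a $\sigma_j$-play has the following property: in every continuation of $p$ under $\sigma_j$ in which the other players emit only signals in $M$, component $j$ also emits only signals in $M$. We call $p$ a *witness*.

A $j$-closed set remains $j$-closed when signals of the other players are removed from it. Let $\mathcal M$ consist of the sets that are both 1-closed and 2-closed. Then $\Sigma'\in\mathcal M$, which proves (a).

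⟨1⟩4. If $M$ is $j$-closed and $\mathrm{Ring}(M)$ violates $\Phi_j$, then $M\setminus\{s\}$ is $j$-closed for some $s\in M\cap\Sigma_j$.

Suppose not, and let $p$ be a witness for $M$. Consider the finite continuations of $p$ under $\sigma_j$ in which the other players emit only signals in $M$. In these continuations, nobody emits a signal outside $M$ after $p$. Each such continuation $q$ can be extended to another one in each of three ways.

- It can complete a lap. The other players pass, and ⟨1⟩2 applies.
- It can emit a given $s\in M\setminus\Sigma_j$. The other players pass until the node of $s$ is reached, and emit $s$ there.
- It can emit a given $s\in M\cap\Sigma_j$. Since $q$ is not a witness for $M\setminus\{s\}$, in some such extension component $j$ emits a signal outside $M\setminus\{s\}$. That signal is $s$.

Applying all these extensions in turn, forever, gives a $\sigma_j$-play with limit $\mathrm{Ring}(M)$. This contradicts the choice of $\sigma_j$.

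⟨1⟩5. Proof of (b).

Remove from $M$ the environment signals outside $N$. The result is in $\mathcal M$. If its loop is rejected, then that loop violates some $\Phi_j$. By ⟨1⟩4 we can remove a signal of component $j$ so that the set stays $j$-closed. It stays $(3-j)$-closed by ⟨1⟩3. Repeat until the loop is accepted, which must happen because the set is finite.

⟨1⟩6. Proof of (c).

The set $M\cap\Sigma_0$ is $j$-closed by ⟨1⟩3, and has no signal of component $j$. By ⟨1⟩4, its loop satisfies $\Phi_j$. ∎

### 6.2 A game with eight nodes

**Proposition 2 (Nonexistence of a contract).**

ASSUME: The condition $\mathcal F$ has forks $(L_1,L_2)$, $(X_1,Y_1)$, $(X_2,Y_2)$ and a rejected set $Z$, such that
$$Z\subseteq X_j\cup Y_j\subseteq L_j\qquad (j=1,2).$$

PROVE: Some game with condition $\mathcal F$, two components and eight nodes is won by the team and has no contract.

*Proof.*

⟨1⟩1. Definition of the game.

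The nodes $u_1,v_1,u_2,v_2$ form a ring, whose pass edges are colored $Z$. Component $j$ owns $u_j$ and $v_j$, and the initial node is $u_1$. Each ring node also has an uncolored edge, its *detour*, to a separate environment node. From there, two edges lead back to the same ring node. They are colored as follows.

| Detour at | Normal answer | Hostile answer |
|---|---|---|
| $u_1$ | $X_1$ | $L_2$ |
| $v_1$ | $Y_1$ | $L_2$ |
| $u_2$ | $X_2$ | $L_1$ |
| $v_2$ | $Y_2$ | $L_1$ |

⟨1⟩2. The team wins.

One component is active at a time. The active component takes each of its two detours once per lap, and the other component passes. After a hostile answer, they exchange roles.

If there are infinitely many hostile answers, then these alternate between $L_1$ and $L_2$, and the set of recurring colors is $L_1\cup L_2$. Otherwise some component $j$ is eventually always active, and that set is $X_j\cup Y_j$. Both sets are accepted.

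⟨1⟩3. If $(R,\Phi_1,\Phi_2)$ is a contract and $j\in\{1,2\}$, then the loop of pass edges lies in $R$ and satisfies $\Phi_j$.

Restrict the environment to hostile answers for component $j$, and to normal answers for the other component. A detour together with its answer now acts as a self-loop. We obtain a signal game with $\Sigma_0=\emptyset$, and the contract restricts to it. Its stalls have the rejected color sets $L_{3-j}$, $X_{3-j}$ and $Y_{3-j}$, so Proposition 1 applies.

By (a) and (b), $\mathrm{Ring}(M)$ is accepted for some $M\in\mathcal M$. If $M$ contained a signal of component $j$, then this loop would have the color set $L_{3-j}$, which is rejected. So $M$ contains no such signal. By (c), $\mathrm{Ring}(\emptyset)$ satisfies $\Phi_j$.

⟨1⟩4. Q.E.D.

By ⟨1⟩3, the play that always passes would satisfy both formulae of any contract. Its set of recurring colors is $Z$, which is rejected. ∎

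## 7 Nested boxes

We now consider a game that the team wins, and simplify it in two ways.

First, restrict the graph to $W$. No environment edge leaves $W$, and a winning strategy never leaves $W$. So the team wins from every node of the restricted graph. Its edges will be the set $R$ of the contract.

Second, subdivide each team edge by a new environment node, and move its colors to the second half. Plays and strategies of the two graphs correspond. A loop contains both halves of an edge or neither, so recurrence formulae translate back to the original graph. We may therefore assume that team edges are uncolored.

**Definition 3 (Box).** A *box* is a set $B\subseteq E$ that contains an outgoing edge of every team node. In the game on $B$, all players use only edges of $B$. A play that reaches an environment node with no outgoing edge in $B$ stops, and is won by the team. The box is *winning* if the team wins this game from every node.

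The box $E$ is winning. Deleting environment edges from a winning box leaves it winning. The Fact of Section 5.2 applies to boxes, because a dead end can be given a self-loop with a new color whose recurrence implies acceptance.

The next two propositions are a form of the decomposition of Muller games in [14, 19]. They are arranged to keep track of which environment edges survive.

**Proposition 3.** Every winning box $B$ contains a winning box $B'$ that has the same environment edges, and all of whose maximal loops are accepted.

*Proof.* Let $\sigma$ be a finite-memory strategy that wins on $B$ from every node. A *configuration* is a pair of a node and a memory state that occurs in a $\sigma$-play from some node. Configurations form a finite graph, whose arcs project to edges of $B$. A configuration at a team node has one outgoing arc. A configuration at an environment node has one arc for each outgoing edge in $B$.

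We partition $V$ into blocks $N_1,N_2,\dots$. Suppose that $N_1,\dots,N_{k-1}$ do not cover $V$. Consider the subgraph induced by the configurations at the remaining nodes, and choose a terminal SCC $\Gamma_k$ of it. Let $N_k$ be the set of nodes that occur in $\Gamma_k$. Let $B_k$ be the projection of all arcs of the full configuration graph that start in $\Gamma_k$. Then $B'=\bigcup_k B_k$ is a box, and contains all environment edges of $B$.

An arc that starts in $\Gamma_k$ either stays in $\Gamma_k$ or leads to a node in an earlier block. So every loop of $B'$ lies within one block, and the edges of $B'$ within $N_k$ are exactly the projections of the arcs within $\Gamma_k$. If there are any such arcs, then some $\sigma$-play traverses exactly these arcs infinitely often. Their projections therefore form an accepted loop. These loops are the maximal loops of $B'$.

To win on $B'$, the team acts as follows. Whenever the play starts in or enters a block $N_k$, it picks a configuration in $\Gamma_k$ at the current node and follows $\sigma$ from there. This uses only edges of $B'$. An infinite play changes blocks finitely often, so it shares a suffix with a $\sigma$-play. ∎

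**Proposition 4 (Chain).** Let $B$ be a winning box, and let $\mathcal D$ be a family of rejected sets that is closed under union. There are winning boxes
$$B=A_0\supseteq A_1\supseteq\dots\supseteq A_h,\qquad h\le |C|+1,$$
such that, for every $t\le h$ and every loop $S\subseteq A_t$,
$$\gamma(S)\in\mathcal D\quad\Longrightarrow\quad t<h\ \text{ and }\ S\cap E_0\subseteq A_{t+1}. \tag{1}$$

*Proof.* Call a loop $S$ *bad* if $\gamma(S)\in\mathcal D$. The chain ends at the first box without a bad loop. If $A_0$ has a bad loop, obtain $A_1$ from $A_0$ by Proposition 3. Then (1) holds for $t=0$.

Let $t\ge1$, and suppose that $A_t$ has a bad loop. All maximal loops of $A_t$ are accepted. For each maximal loop $K$ that contains a bad loop, let $D_K$ be the union of the color sets of the bad loops in $K$. Then $D_K\in\mathcal D$, so $D_K$ is rejected and $D_K\subsetneq\gamma(K)$.

Delete from each such $K$ the edges that have a color outside $D_K$. These are environment edges, and none of them belongs to a bad loop of $A_t$. Apply Proposition 3 to the resulting box, to obtain $A_{t+1}$. Then (1) holds for $t$.

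It remains to bound the length. Let $w_t\ge1$ be the largest value of $|\gamma(K)|$ over the maximal loops $K$ of $A_t$ that contain a bad loop. Every such loop of $A_{t+1}$ lies in such a loop $K$ of $A_t$, and has its colors in $D_K$. Hence $|C|\ge w_1>w_2>\cdots$, and $h\le|C|+1$. ∎

The positional half of Zielonka's theorem follows, in the form that we need.

**Proposition 5.** Let $B$ be a winning box and $L$ a shallow set. Define $U=\{e\in B\cap E_0:\gamma(e)\subseteq L\}$. There is a positional team strategy $\sigma$, with values in $B$, such that every loop made of edges in $U$ and edges chosen by $\sigma$ is accepted.

*Proof.* Delete from $B$ the environment edges outside $U$. The rejected subsets of $L$ are closed under union. Apply Proposition 4 to this family, and choose $\sigma$ with values in the last box $A_h$.

Suppose that a loop $S$ of the stated form is rejected. Then $S\subseteq A_0$. If $S\subseteq A_t$, then (1) gives $t<h$ and puts the environment edges of $S$ in $A_{t+1}$. Its team edges are in $A_h\subseteq A_{t+1}$. By induction $S\subseteq A_h$, which contradicts (1). ∎

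## 8 Construction of contracts

### 8.1 The formulae

Let $\mathcal F$ be thin. We may assume that it rejects some set, since otherwise $\Phi_i=\top$ suffices. A minimal rejected set is shallow, so shallow sets exist.

Apply Proposition 4 to the box $E$ and the family of deep sets, to obtain
$$E=A_0\supseteq A_1\supseteq\dots\supseteq A_h.$$
This is the only use of thinness.

A *plan* is a pair $(U,\sigma)$ of a set $U\subseteq E_0$ and a positional team strategy $\sigma$. We use two kinds of plans.

- For $0\le t\le h$ and each maximal shallow set $L$, the *complete plan* $P_{t,L}$ is the pair that Proposition 5 gives for $A_t$ and $L$.
- For $1\le t\le h$, the *provisional plan* is $Q_t=(A_t\cap E_0,\tau)$, where $\tau$ is any positional strategy with values in $A_h$.

For $1\le t\le h$, let $\mathcal P_t$ consist of $Q_t$ and all complete plans, from all levels. Let $\mathcal P_{h+1}$ consist of the complete plans only.

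For $0\le t\le h$, write $e\equiv_t f$ if the edges $e$ and $f$ belong to the same boxes among $A_0,\dots,A_t$. Let $\equiv_{h+1}$ be equality. Each of these equivalences refines the previous one. For $t\le h$, any two edges of $A_t$ are $\equiv_t$-equivalent.

For $1\le t\le h+1$, $0\le i\le n$ and a plan $P=(U,\sigma)$, let $\mathrm{Fit}_{t,i}(P)$ be the set of edges $e$ whose source $v$ satisfies
$$
\begin{cases}
e\in U, & \text{if } v\in V_0,\\
e\equiv_t\sigma(v), & \text{if } v\in V_1\cup\dots\cup V_i,\\
e\equiv_{t-1}\sigma(v), & \text{if } v\in V_{i+1}\cup\dots\cup V_n.
\end{cases}
$$
So the first $i$ components follow the plan with precision $t$, and the others with precision $t-1$. Define
$$
K_{t,i}=\bigvee_{P\in\mathcal P_t}\Diamond\Box\,\mathrm{Fit}_{t,i}(P),
\qquad
\Psi_i=\bigwedge_{t=1}^{h+1}\big(K_{t,i-1}\rightarrow K_{t,i}\big).
$$
By contraposition, each conjunct of $\Psi_i$ is the GR(1) formula
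$$
\bigwedge_{P\in\mathcal P_t}\Box\Diamond\,\neg\mathrm{Fit}_{t,i}(P)\;\rightarrow\;\bigwedge_{P\in\mathcal P_t}\Box\Diamond\,\neg\mathrm{Fit}_{t,i-1}(P).
$$

**Proposition 6 (Soundness).** Every play that satisfies $\Psi_1\wedge\dots\wedge\Psi_n$ satisfies $\varphi$.

*Proof.* Suppose that such a play has a rejected limit $S$. We first show that, for $0\le t\le h$,
$$S\subseteq A_t\quad\Longrightarrow\quad K_{t+1,0}\text{ holds}. \tag{2}$$
If $\gamma(S)$ is shallow, take the plan $P_{t,L}$ for a maximal shallow set $L\supseteq\gamma(S)$. If $\gamma(S)$ is deep, then $t<h$ and $S\cap E_0\subseteq A_{t+1}$ by (1), and we take $Q_{t+1}$. In either case the plan $(U,\sigma)$ is in $\mathcal P_{t+1}$, and $S\cap E_0\subseteq U$. The team edges of $S$ and the values of $\sigma$ all lie in $A_t$, so they are $\equiv_t$-equivalent. This proves (2).

Since $S\subseteq A_0$, the formula $K_{1,0}$ holds. Whenever $K_{t,0}$ holds, the formulae $\Psi_1,\dots,\Psi_n$ give $K_{t,1},\dots,K_{t,n}$ in turn.

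Suppose that $K_{t,n}$ holds for some $t\le h$. If it holds because of a complete plan $P$, then $K_{t+1,0}$ holds, since $\mathrm{Fit}_{t,n}(P)=\mathrm{Fit}_{t+1,0}(P)$. If it holds because of $Q_t$, then $S\subseteq\mathrm{Fit}_{t,n}(Q_t)=A_t$, and $K_{t+1,0}$ holds by (2).

By induction, $K_{h+1,n}$ holds. So there is a complete plan $(U,\sigma)$ such that $S$ consists of edges in $U$ and edges chosen by $\sigma$. By Proposition 5, $S$ is accepted, a contradiction. ∎

The proof discharges the implications in the lexicographic order of $(t,i)$, so the contract is not circular.

### 8.2 The strategy of a component

Component $i$ keeps one private pointer $p_t\in\mathcal P_t$ for each $1\le t\le h+1$. The pointers have arbitrary initial values. Each set $\mathcal P_t$ has an arbitrary cyclic order.

**Algorithm 1** (Strategy of component $i$).

*To move from a node $v\in V_i$:*

1. Let $e_0$ be any outgoing edge of $v$.
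2. For $t=1,\dots,h+1$, let $\sigma$ be the strategy of the plan $p_t$. Set $e_t=\sigma(v)$ if $\sigma(v)\equiv_{t-1}e_{t-1}$, and set $e_t=e_{t-1}$ otherwise.
3. Take the edge $e_{h+1}$.

*After any player, including $i$, takes an edge $e$:*

4. For each $t$ with $e\notin\mathrm{Fit}_{t,i-1}(p_t)$, advance $p_t$ to the next plan in $\mathcal P_t$.

**Proposition 7 (Realizability).** Every play in which component $i$ follows Algorithm 1 satisfies $\Psi_i$.

*Proof.* Line 2 ensures that $e_t\equiv_{t-1}e_{t-1}$. Since the equivalences refine each other, the edge $e$ taken in line 3 satisfies
$$e\equiv_t e_t\qquad(0\le t\le h+1). \tag{3}$$

Fix $t$, and suppose that $K_{t,i-1}$ holds because of a plan $P$. From some time on, the pointer $p_t$ cannot advance past $P$. So it eventually stays at some plan $P^*=(U,\sigma)$, and from then on every edge is in $\mathrm{Fit}_{t,i-1}(P^*)$.

We show that these edges are also in $\mathrm{Fit}_{t,i}(P^*)$. The two sets differ only on edges of component $i$. Let $e$ be such an edge, taken from a node $v$. Then $e\equiv_{t-1}\sigma(v)$. By (3), $\sigma(v)\equiv_{t-1}e_{t-1}$, so line 2 sets $e_t=\sigma(v)$. By (3) again, $e\equiv_t\sigma(v)$. Hence $K_{t,i}$ holds. ∎

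The initial values play no role in this proof. So these implementations need no common initialization, and they tolerate finitely many corruptions of their pointers.

### 8.3 The characterization

**Theorem 1 (Construction).** Let $\mathcal F$ be a thin Muller condition over $C$. Every game with condition $\mathcal F$ that the team wins has a lossless contract with $\Phi_i=\varphi\vee\Psi_i$, where $\Psi_i$ is a conjunction of at most $|C|+2$ GR(1) formulae over edges. The number of predicates in $\Psi_i$, and the private memory needed to realize it, are bounded in terms of $\mathcal F$ alone. For fixed $\mathcal F$, the contract can be computed in polynomial time.

*Proof.* Let $R$ consist of the edges within $W$. Propositions 6 and 7 give soundness and realizability, and the disjunct $\varphi$ makes the contract lossless. There are $h+1\le|C|+2$ conjuncts and pointers, and $|\mathcal P_t|\le(h+1)2^{|C|}+1$. For fixed $\mathcal F$, the construction applies Proposition 3 a bounded number of times. Each application solves one Muller game and performs at most $|V|$ SCC decompositions. ∎

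**Theorem 2 (Characterization).** Let $\mathcal F$ be a Muller condition that rejects the empty set. The following are equivalent.

1. Every game with condition $\mathcal F$ that the team wins has a lossless contract.
2. Every game with condition $\mathcal F$, two components and eight nodes that the team wins has a contract.
3. $\mathcal F$ is thin.

*Proof.* Statement 1 implies statement 2, and statement 3 implies statement 1 by Theorem 1. If $\mathcal F$ is not thin, then it has a fork $(L_1,L_2)$ of deep sets. Proposition 2 applies with $Z=\emptyset$, so statement 2 fails. ∎

The hypothesis on the empty set holds whenever the objective includes an unconditional recurrence goal. It is used only to supply the set $Z$, and the counterexample then has an uncolored cycle. We leave open the conditions that accept the empty set, are not thin, and do not meet the assumption of Proposition 2.

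**Corollary 1.**

1. Suppose that the objective is the conjunction of a GR(1) formula and a Rabin condition. If the team wins, then there is a lossless contract. This covers a GR(1) formula conjoined with a parity condition, and hence Streett conditions with two pairs.
2. For each of the following classes of objectives, some game with two components is won by the team and has no contract: conjunctions of two GR(1) formulae, conjunctions of two parity conditions, and Streett conditions with three pairs.

*Proof.* For part 1, recall that the sets rejected by a Rabin condition are closed under union. Suppose that $L$ omits one of the guarantees $G_r$. A subset of $L$ is rejected exactly when it contains all the assumptions or is rejected by the Rabin condition. Such subsets are closed under union, so $L$ contains no fork.

Hence every deep set contains all the guarantees, and must be rejected by the Rabin condition. So is the union of two deep sets. The condition is thin, and Theorem 1 applies.

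For part 2, consider the objectives
$$(\Box\Diamond x\wedge\Box\Diamond y)\;\wedge\;\big(\Box\Diamond(p\vee q)\rightarrow\Box\Diamond p\wedge\Box\Diamond q\big)$$
and
$$\big(\Box\Diamond q\vee(\Diamond\Box\neg p\wedge\Box\Diamond x)\big)\;\wedge\;\big(\Box\Diamond p\vee(\Diamond\Box\neg q\wedge\Box\Diamond y)\big).$$
The first conjoins two GR(1) formulae, and the second two parity conditions. Proposition 2 applies to both, with
$$Z=\emptyset,\quad X_j=\{x\},\quad Y_j=\{y\},\quad L_1=\{x,y,p\},\quad L_2=\{x,y,q\}.$$
For the Streett condition $\bigwedge_{k=1}^3(\Box\Diamond a_k\rightarrow\Box\Diamond b_k)$, it applies with
$$Z=\{a_3\},\quad X_j=\{a_{3-j},a_3,b_{3-j}\},\quad Y_j=\{a_{3-j},a_3,b_3\},\quad L_j=C\setminus\{b_j\}.\qquad∎$$

**Example.** We revisit the game with two goals from [10]. Component 1 owns the edges $s_1s_0$, $s_1s_2$, $s_3s_2$, $s_3s_4$ and $s_5s_6$. Component 2 owns $s_0s_1$, $s_2s_3$, $s_4s_1$, $s_4s_5$ and $s_6s_3$. The objective is $\varphi=\Box\Diamond s_6\wedge\Box\Diamond s_0$.

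There are no deep sets, so $h=0$. There are two plans, which head for $s_6$ and for $s_0$. The construction gives $\neg K_{1,0}=\varphi$, $\neg K_{1,2}=\top$, and
$$\neg K_{1,1}=\Box\Diamond(s_6\vee s_1s_0\vee s_3s_2)\;\wedge\;\Box\Diamond(s_0\vee s_1s_2\vee s_3s_2).$$
Component 2 guarantees this formula unconditionally. Component 1 assumes it and guarantees $\varphi$. No goal is announced. Component 2 works toward a goal until that goal is reached, or until component 1 makes a move that departs from the plan for it.

## 9 Complexity of deciding existence

For a fixed thin condition, a contract exists exactly when the team wins, which can be decided in polynomial time. For a general objective, each of exponentially many rejected loops has to be blamed on some component, and these choices constrain each other.

A *dependency quantified Boolean formula* (DQBF) has the form
$$\forall x_1\dots x_m\;\exists y_1(D_1)\dots\exists y_k(D_k).\;\psi,$$
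where $D_r\subseteq\{1,\dots,m\}$. It is true if there are functions $f_r:\{0,1\}^{D_r}\to\{0,1\}$ such that $\psi$ holds for every assignment $\alpha$ to the variables $x_\ell$, with $y_r=f_r(\alpha|_{D_r})$. Deciding truth is NEXPTIME-complete [16]. We may take $\psi$ in conjunctive normal form, by adding existential variables that depend on all the $x_\ell$.

**Theorem 3.** Given an explicit game graph and an objective written as a Boolean combination of recurrence formulae, deciding whether a contract exists is NEXPTIME-complete. Hardness holds already for games that the team wins, with two components and an objective that is a conjunction of GR(1) formulae. The number of conjuncts is not bounded.

*Proof.*

⟨1⟩1. The problem is in NEXPTIME.

Guess $R$, and guess each $\Phi_i$ as a table indexed by the subsets of $E$. Check safety directly, and soundness by enumerating the loops reachable in $R$. Check realizability by solving $n$ Muller games with the edges as colors. All of this takes exponential time.

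⟨1⟩2. Definition of the reduction.

Take a DQBF. We may assume that $\psi$ holds whenever $y_1=x_1$. To arrange this, add $x_1$ and $y_1$ as new variables on which nothing depends, with $D_1=\emptyset$. Replace each clause $c$ by the two clauses $c\vee x_1\vee\neg y_1$ and $c\vee\neg x_1\vee y_1$. Truth is preserved, because $x_1$ can differ from the constant $y_1$.

Define a signal game with
$$\Sigma_0=\{x_\ell^0,x_\ell^1\}_{\ell\le m}\cup\{q_r\}_{r\le k},\qquad
\Sigma_1=\{y_r^1\}_{r\le k}\cup\{w_\ell\}_{\ell\le m},\qquad
\Sigma_2=\{y_r^0\}_{r\le k}.$$
The signal $z^b$ asserts that the variable $z$ has the value $b$. The signal $q_r$ asks for the value of $y_r$. The signal $w_\ell$ reports that both values of $x_\ell$ are asserted.

Write $[s_1,\dots,s_p]$ for the recurrence formula that some signal in the list is emitted infinitely often. Write $[\mathit{pass}]$ for the recurrence of pass edges. For a clause $c$, let $\bar c$ be the set of signals that assert the negations of its literals. The objective is the conjunction of the following GR(1) formulae, over all $\ell$, $r$ and $c$.

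- (O0) Infinitely many edges are not self-loops of components.
- (O1) $[w_\ell]\rightarrow[x_\ell^0]\wedge[x_\ell^1]$.
- (O2) $[y_r^0,y_r^1]\rightarrow[q_r]$.
- (O3) $[\mathit{pass}]\wedge[q_r]\wedge\bigwedge_{\ell\in D_r}[x_\ell^0,x_\ell^1]\rightarrow[y_r^0,y_r^1]$.
- (O4) $[y_r^0]\wedge[y_r^1]\rightarrow[w_1,\dots,w_m]$.
- (O5) $[\mathit{pass}]\wedge\bigwedge_{s\in\bar c}[s]\rightarrow[w_1,\dots,w_m]$.

The game has polynomial size. Stalls of components are rejected, and stalls of the environment are accepted.

⟨1⟩3. The team wins.

The team emits $w_\ell$ once whenever both $x_\ell^0$ and $x_\ell^1$ have appeared since the previous $w_\ell$. It answers $q_r$ within one lap by emitting $y_r^b$ once, where $b$ is the value of $x_1$ last asserted before the question, or 0 if there is none. Otherwise it passes. This ensures (O0)–(O3).

Suppose that the environment does not stall. If both values of some $x_\ell$ recur, then so does $w_\ell$, which gives (O4) and (O5). Otherwise $b$ is eventually constant, and the recurring assertions agree with a total assignment in which $y_1=x_1=b$. That assignment satisfies $\psi$, so the premises of (O4) and (O5) fail.

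⟨1⟩4. If the DQBF is true, then a contract exists.

Let the functions $f_r$ witness truth. We assign *triggers*, which are nonempty subsets of $\Sigma_0$, to the signals of the components. The only trigger of $w_\ell$ is $\{x_\ell^0,x_\ell^1\}$. For $\beta\in\{0,1\}^{D_r}$, the set
$$N_{r,\beta}=\{q_r\}\cup\{x_\ell^{\beta(\ell)}:\ell\in D_r\}$$
is a trigger of $y_r^{f_r(\beta)}$.

Let $R=E$. Let $\Phi_j$ require that the limit is not a stall of component $j$. If the limit is $\mathrm{Ring}(M)$, let $\Phi_j$ also require that a signal of component $j$ is in $M$ exactly when one of its triggers is contained in $M$.

Component $j$ realizes $\Phi_j$ as follows. At the node of a signal $s$, it emits $s$ if all members of some trigger of $s$ have appeared since the previous emission of $s$. Otherwise it passes.

A limit that satisfies both formulae is either a stall of the environment, which is accepted, or a loop $\mathrm{Ring}(M)$. In the second case, (O0)–(O3) hold by the choice of triggers. If $M$ contains both values of some $x_\ell$, then $w_\ell\in M$, which gives (O4) and (O5). Otherwise the assertions in $M$ agree with some total assignment $\alpha$ and the values $f_r(\alpha|_{D_r})$. These satisfy $\psi$, so the premises of (O4) and (O5) fail.

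⟨1⟩5. If a contract exists, then the DQBF is true.

Let $\mathcal M$ be the family of Proposition 1. Define
$$f_r(\beta)=0\quad\Longleftrightarrow\quad \mathrm{Ring}(N_{r,\beta})\text{ satisfies }\Phi_1.$$
The loop $\mathrm{Ring}(N_{r,\beta})$ lies in $R$ and violates (O3). So it cannot satisfy both $\Phi_1$ and $\Phi_2$.

Fix a total assignment $\alpha$. By (a) and (b), there is $M\in\mathcal M$ such that $\mathrm{Ring}(M)$ is accepted and
$$M\cap\Sigma_0=\{q_r\}_{r\le k}\cup\{x_\ell^{\alpha(\ell)}\}_{\ell\le m}.$$

Fix $r$, and let $\beta=\alpha|_{D_r}$. By (b), there is $M_r\in\mathcal M$ with $M_r\subseteq M$ and $M_r\cap\Sigma_0=N_{r,\beta}$, such that $\mathrm{Ring}(M_r)$ is accepted. By (O1)–(O4), the set $M_r$ contains exactly one signal of a component, which is $y_r^0$ or $y_r^1$.

- If it is $y_r^0$, then $\mathrm{Ring}(N_{r,\beta})$ satisfies $\Phi_1$ by (c). So $f_r(\beta)=0$.
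- If it is $y_r^1$, then $\mathrm{Ring}(N_{r,\beta})$ satisfies $\Phi_2$ by (c), and hence violates $\Phi_1$. So $f_r(\beta)=1$.

Thus, for every $r$, the set $M$ contains the signal that asserts $y_r=f_r(\alpha|_{D_r})$. By (O1), it contains no $w_\ell$. By (O5), it contains no set $\bar c$. So $\alpha$ and these values of the $y_r$ satisfy every clause.

⟨1⟩6. Q.E.D.

Membership is ⟨1⟩1, and hardness follows from ⟨1⟩2–⟨1⟩5. ∎

In this game both components see every move. The dependency constraints arise from the contract alone: the blame for an unanswered question cannot depend on signals that have stopped recurring.
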